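# Is the Lazy Model Correctly Specified? A Wilks Theorem for Variable Importance in ReLU Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazy training replaces the retraining of a neural classifier by a logistic regression on the gradients of the fitted network. We ask whether this regression is correctly specified when the weights are not identifiable. For ReLU networks it need not be, and its likelihood ratio test can have Type I error tending to one. We show that the defect is confined to the neighborhood of the kinks of the fitted network. Away from them, for every fixed architecture and every true network, a fit with error $\varepsilon$ gives a lazy model with error $O(\varepsilon^{1+\gamma})$ for some $\gamma>0$. With one hidden layer the lazy model is exactly correct there, at any width. With two hidden layers $\gamma$ can be arbitrarily small. Discarding the held-out observations near the kinks therefore gives a variable importance test with a chi-square null limit, computed from two convex fits. For a fixed architecture it detects importances of any order larger than $(\log n)/n$.

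**Keywords:** Lazy Training, Likelihood Ratio Test, Semialgebraic Geometry, Singular Models, Variable Importance

## 1 Introduction

The importance of a group of features is often measured by the predictive power that is lost when the group is removed. Lazy training avoids fitting a new network for each group. It linearizes the fitted network in its weights and refits the linearization on inputs in which the group is set to a constant. Singh et al. (2026) develop this method for deep ReLU classifiers, where the refit is a logistic regression.

This paper asks whether that regression contains the truth. If it does, up to an error $o(n^{-1/2})$, then the classical tests for logistic regression apply to it. For a smooth model with nonsingular information, this follows from Taylor's theorem. A ReLU network is not smooth, and once it has a spare neuron, an accurate fitted function no longer implies equally accurate weights.

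### 1.1 Related Literature

Williamson et al. (2023) give a general root-$n$ expansion for estimated importances. Gao et al. (2022) introduce the lazy version, under assumptions on how the tangent features represent the reduced regression function. Singh et al. (2026) state such an expansion under the null hypothesis of zero importance. Under that hypothesis the two influence functions in the expansion cancel, so it does not determine a null distribution.

The usual remedies split the test sample again (Williamson et al., 2023) or add noise to the losses (Dai et al., 2022). The resulting tests detect importances of order $n^{-1/2}$. The test of Lundborg et al. (2024) can do better, but it needs an accurate additional regression on the remaining features. Universal inference (Wasserman et al., 2020) is conservative and needs an upper bound on the likelihood over the whole null model. Horel and Giesecke (2020) and Shen et al. (2022) give sieve-based tests for smooth networks with one hidden layer.

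In singular models the ordinary likelihood ratio statistic has nonstandard limits (Drton, 2009; Ekvall et al., 2026), and for networks it can diverge (Fukumizu, 2003). Sturma et al. (2022) obtain valid tests at singularities when the null is given by estimable polynomial constraints.

Linearizing at a preliminary estimate is the idea behind one-step estimators and Neyman's (1959) $C(\alpha)$ tests. In place of Taylor's theorem we use a form of Whitney's (1965) condition (b): near a point of a semialgebraic set, the secants through that point are nearly tangent. Bolte et al. (2009) use a related property in nonsmooth Newton methods. For ReLU networks in $L_2$ the condition fails, and our task is to locate the failure and remove it.

### 1.2 Our Contributions

- **Theoretically**, we determine where the lazy model is correct. Away from the kinks its error is superlinear in the error of the fit (Theorem 4). With one hidden layer it is zero, under a condition that does not involve the width (Theorem 5). The kinks cannot be kept (Proposition 9), and no single exponent works for all networks with two hidden layers (Proposition 10).
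- **Methodologically**, we obtain a test with a chi-square null limit (Theorem 6). To our knowledge it is the first for deep ReLU networks that needs no identifiability or nonsingularity condition. For a fixed architecture it detects importances down to order $(\log n)/n$ (Theorem 7). We also bound, uniformly over the null, the number of dyadic sample sizes at which its level can be inflated (Theorem 8).
- **Computationally**, each group of features costs two unpenalized logistic regressions. No network is retrained, and the law of the removed features given the others is not estimated.

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L_2$ norm under the law $P$ of $X$, and $\|\cdot\|_\infty$ for the supremum norm. The sigmoid is $\sigma$, and $\varphi(z)=\max(z,0)$. The distribution function of the chi-square law with $q$ degrees of freedom and noncentrality $\lambda$ is $F_{q,\lambda}$, and $F_{0,0}$ is that of the point mass at zero. Positive constants $c,C$ may change from line to line.

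### 1.4 Organization of the Paper

Section 2 gives two general lemmas. Section 3 defines the test and states the main results. Section 4 contains two counterexamples, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Linearization of Polynomial Maps

We use four standard facts (Bochnak et al., 1998; van den Dries, 1998).

- **(S1)** Sets and functions defined by first-order formulas in polynomial inequalities are semialgebraic.
- **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S3)** Let $g(a,r)$ be a real semialgebraic function, with $r\in\mathbb R$. The domain of $g(a,\cdot)$ splits into points and open intervals, whose number is bounded independently of $a$. On each interval $g(a,\cdot)$ is $C^1$ and is constant or strictly monotone.
- **(S4)** As $r\downarrow0$, a real semialgebraic function of $r$ is either eventually zero or asymptotic to $br^\nu$, with $b\ne0$ and $\nu$ rational.

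Let $\Psi:\mathbb R^W\to\mathbb R^N$ be a polynomial map and let $a\in\mathbb R^N$. With $\sup\emptyset=0$, put
$$
\operatorname{res}_a(\theta)=\min_w|\Psi(\theta)+d\Psi(\theta)w-a|,\qquad
\omega_{\Psi,a}(r)=\sup\{\operatorname{res}_a(\theta):|\Psi(\theta)-a|\le r\}.
$$
Taking $w=0$ shows that $\omega_{\Psi,a}(r)\le r$.

**Lemma 1.**

1. *For each $a$ there are $\gamma,C>0$ such that $\omega_{\Psi,a}(r)\le Cr^{1+\gamma}$ for all $r>0$.*
2. *$\sup_a\int_0^\infty\omega_{\Psi,a}(r)\,r^{-2}\,dr<\infty$.*

Part 1 is essentially Whitney's condition with an exponent. Part 2 rests on the finite length of bounded semialgebraic curves, in the spirit of Kurdyka (1998).

### 2.2 Likelihood Ratios in Nearly Correct Logistic Models

Every object in this subsection is deterministic, apart from the sample, and may depend on $n$. Let $(X_i,Y_i)$, $i\le n$, be i.i.d. with $Y\mid X\sim\mathrm{Ber}(\sigma(f(X)))$. Let $V_0\subset V_1$ be finite-dimensional spaces of functions that vanish outside a set $G$. Put $d=\dim V_1$, $q=d-\dim V_0$, and
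$$
\ell_n(v)=\sum_{i=1}^n\big[Y_iv(X_i)-\log(1+e^{v(X_i)})\big],\qquad
\Lambda=2\Big(\sup_{V_1}\ell_n-\sup_{V_0}\ell_n\Big).\tag{1}
$$
Suppose that $\|v\|_\infty\le B\|v\|$ on $V_1$, where $B\ge1$. Take $v_*\in V_1$ with $\sup_n\|v_*\|_\infty<\infty$, and set
$$
e=(f-v_*)1_G,\qquad \Gamma=1+\sqrt d+\sqrt n\,\|e\|.
$$
Let $\Pi_0,\Pi_1$ be the projections onto $V_0,V_1$ for the inner product $\langle u,v\rangle_*=\mathbb E[\sigma'(v_*)uv]$. The next lemma is a version of the classical theory that tracks $B$, $d$ and $e$.

**Lemma 2.**

1. *If $v_*\in V_0$ and $B\Gamma^3/\sqrt n\to0$, then $\sup_z|\mathbb P(\Lambda\le z)-F_{q,\lambda}(z)|\to0$, where $\lambda=n\|(\Pi_1-\Pi_0)e\|_*^2$.*
2. *If $R=\sqrt n\min\{1/B,\ \inf_{v\in V_0}\|v_*-v\|\}$ satisfies $R/\Gamma\to\infty$, then $\Lambda/(1+d)\to\infty$ in probability.*

*In both cases the two design matrices have ranks $\dim V_0$ and $\dim V_1$ with probability tending to one.*

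To bound $B$ we use the following inequality, which follows from affine invariance and John's ellipsoid theorem. For an affine function $v$ on a convex body $Q\subset\mathbb R^p$,
$$
\sup_Qv^2\le\frac{C_p}{\operatorname{vol}Q}\int_Qv^2\,dx.\tag{2}
$$

## 3 Main Results

### 3.1 Problem Setup

The features lie in a fixed compact box $\mathcal X\subset\mathbb R^p$, $p\ge2$, and $\kappa=\max_{\mathcal X}|x|$. We use the class of Singh et al. (2026), with fixed constants $\kappa_l$ and $b_l$:
$$
\mathcal F=\big\{h_\theta(x)=\mathbf W_L\varphi(\mathbf W_{L-1}\cdots\varphi(\mathbf W_1x)):\ \|\mathbf W_l\|_{op}\le\kappa_l,\ \|\mathbf W_l^T\|_{2,1}\le b_l\big\}.
$$
Here $\|\cdot\|_{2,1}$ is the sum of the Euclidean norms of the columns. The vector $\theta\in\mathbb R^W$ lists the weights, and network parameters are understood to satisfy the constraints.

The response satisfies $Y\mid X\sim\mathrm{Ber}(\sigma(f(X)))$ with $f\in\mathcal F$. For a nonempty set $S$ of features, $\mathcal F_{-S}$ consists of the members of $\mathcal F$ that do not depend on $x_S$. The importance $\psi_S$ is the smallest excess logistic risk over $\mathcal F_{-S}$. Under (A1) below, $H_0:\psi_S=0$ is equivalent to $f\in\mathcal F_{-S}$.

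A training sample produces weights $\hat\theta$ and an imputation value $t\in\mathcal X_S$, such as the training mean of $X_S$. We write $\tilde x$ for $x$ with $x_S$ replaced by $t$. The $n$ held-out observations are independent of $(\hat\theta,t)$.

The *activation pattern* $D(\theta,x)=(D_1,\dots,D_{L-1})$ consists of the diagonal 0–1 matrices that record which preactivations are positive. For a fixed pattern $D$, the vector
$$
A_D(\theta)=(\mathbf W_LD_{L-1}\mathbf W_{L-1}\cdots D_1\mathbf W_1)^T
$$
is a polynomial in $\theta$. With $D=D(\theta,x)$, the network and its backpropagation gradient are given by
$$
h_\theta(x)=A_D(\theta)\cdot x,\qquad \nabla_\theta h_\theta(x)\cdot w=(dA_D(\theta)w)\cdot x.\tag{3}
$$
The *lazy model* at $\theta$ is
$$
\mathcal T_\theta=\{x\mapsto\nabla_\theta h_\theta(x)\cdot w+\beta\cdot x:\ w\in\mathbb R^W,\ \beta\in\mathbb R^p\}.
$$
Since $h_\theta$ is linear in $\mathbf W_L$, this space contains $h_\theta$ and every linearized network $h_\theta+\nabla_\theta h_\theta\cdot w$. We have added the raw features as regressors.

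Divide each side of $\mathcal X$ into $1/\tau$ equal parts. This partitions $\mathcal X$ into *cells*. For a cell $Q$, let $Q^*$ be the closed box formed by $Q$ and the cells that touch it. Given $\theta$, each of the following rules selects a retained set $K$ and a space $\mathcal T\subset\mathcal T_\theta$ of functions that are linear on each cell of $K$.

**Rule I (any depth).** The set $K$ is the union of the cells $Q$ for which $D(\theta,\cdot)$ is constant on $Q^*$, and $\mathcal T=\mathcal T_\theta$.

To test whether $x\in K$, compute the linear forms that give the preactivations under the pattern at $x$, and check their signs over $Q^*$. This takes $O(pW)$ operations, and the grid is never enumerated.

**Rule II (one hidden layer, any width).** Write $h_\theta=\sum_ka_k\varphi(w_k\cdot x)$. Give neuron $k$ the mass $m_k=|a_k||w_k|$, and ignore neurons of mass zero. The constraints imply $\sum_km_k\le M:=\kappa_2b_1$. The distance between two neurons is the sine of the angle between their weight vectors, which is a metric on lines. Call a neuron *heavy* if the total mass within distance $\tau$ of it is at least $\sqrt\tau$. Choose a maximal set $\mathcal R$ of heavy neurons whose pairwise distances exceed $2\tau$. The set $K$ is the union of the cells on which $|w_r\cdot x|>4\kappa\tau|w_r|$ for all $r\in\mathcal R$, and
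$$
\mathcal T=\operatorname{span}\{x_i,\ x_i1\{w_r\cdot x>0\}:\ i\le p,\ r\in\mathcal R\}.
$$
The balls of radius $\tau$ around the neurons of $\mathcal R$ are disjoint. Hence $\#\mathcal R\le M/\sqrt\tau$, whatever the width.

### 3.2 Assumptions

- **(A1) (Design)** $X$ has a density on $\mathcal X$ that is bounded above and bounded away from zero.
- **(A2) (Accuracy of the Fit)** $1/\tau=n^{o(1)}$, and one of the following holds.
  - **(I)** The architecture is fixed, Rule I is used, and $\|h_{\hat\theta}-f\|=O_p(r_n)$, where $n^{-1/2}\le r_n=n^{-1/2+o(1)}$.
  - **(II)** $L=2$, the width depends arbitrarily on $n$, Rule II is used, $\tau\to0$, and $\|h_{\hat\theta}-f\|=o_p(\tau^{3/2})$.

The empirical risk minimizer on $n$ training observations satisfies (A2), for example with $\tau=1/\lceil\log n\rceil$. For a fixed architecture, $\mathcal F$ has bracketing entropy $O(\log(1/\varepsilon))$. The error is then $O_p(\sqrt{\log n/n})$, uniformly in $f\in\mathcal F$ (Wong and Shen, 1995; see also Singh et al., 2026, Section 3.3). At arbitrary width the Rademacher complexity is $O(n^{-1/2})$ (Golowich et al., 2018), so the error is $O_p(n^{-1/4})$. In both cases $n/\log n$ training observations would suffice, so almost all of the data can be held out.

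We assume nothing about the eigenvalues of the tangent kernel or the uniqueness of the true weights. The next lemma shows that little is discarded.

**Lemma 3.** *Under (A1), for every $\theta$, $P(K^c)\le C\tau$ under Rule I and $P(K^c)\le C\sqrt\tau$ under Rule II. Under Rule II the constant does not depend on the width.*

### 3.3 Specification Error of the Lazy Model

**Theorem 4 (Any depth).** *Assume (A1), and fix the architecture and $f_0\in\mathcal F$. There are $\gamma,C>0$ with the following property. For every $\theta$ and $\tau$, with $K$ given by Rule I, some $w\in\mathbb R^W$ satisfies*
$$
\sup_{x\in K}\big|f_0(x)-h_\theta(x)-\nabla_\theta h_\theta(x)\cdot w\big|\le C\big(\tau^{-1-p/2}\|h_\theta-f_0\|\big)^{1+\gamma}.
$$

Under (A2)(I) the right side is $o_p(n^{-1/2})$, however small $\gamma$ is. For one hidden layer much more is true.

**Theorem 5 (One hidden layer, any width).** *Assume (A1), and let $f_0$ be a network with one hidden layer. There are $c,\tau_0>0$, depending only on $f_0$, $P$ and $M$, with the following property. Let $h_\theta$ have one hidden layer of any width and total mass at most $M$. If $\tau\le\tau_0$ and $\|h_\theta-f_0\|\le c\tau^{3/2}$, then under Rule II some $v\in\mathcal T$ equals $f_0$ on all of $K$.*

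### 3.4 The Lazy Likelihood Ratio Test

> **Algorithm 1.**
> 1. Obtain $K$ and $\mathcal T$ from $\hat\theta$. Keep the held-out observations that lie in $G=\{x:x\in K,\ \tilde x\in K\}$.
> 2. Fit logistic regressions over $V_0=\{v(\tilde x)1_G(x):v\in\mathcal T\}$ and $V_1=V_0+\{v(x)1_G(x):v\in\mathcal T\}$.
> 3. Compute $\Lambda$ from (1), and let $\hat q$ be the difference between the ranks of the two design matrices.
> 4. Reject $H_0$ if $\hat q\ge1$ and $F_{\hat q,0}(\Lambda)>1-\alpha$.

The fit over $V_0$ is the lazy refit on imputed inputs, moved to the held-out sample. Let $q=\dim V_1-\dim V_0$. If $G\ne\emptyset$, then $q\ge1$, because $x_j1_G\notin V_0$ for $j\in S$.

**Theorem 6 (Wilks theorem).** *Assume (A1) and (A2). Let $f=f_0+n^{-1/2}g_n$, where $f_0\in\mathcal F_{-S}$ is fixed and $\sup_n\|g_n\|_\infty<\infty$. Then $\mathbb P(\hat q=q)\to1$ and*
$$
\sup_z\big|\mathbb P(\Lambda\le z\mid\hat\theta,t)-F_{q,\lambda_n}(z)\big|\xrightarrow{\ p\ }0,
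$$
*where $\lambda_n=\operatorname{dist}^2(g_n1_G,V_0)-\operatorname{dist}^2(g_n1_G,V_1)$, with distances in $L_2(\sigma'(f_0)\,dP)$. In particular, at every fixed $f_0$ in the null hypothesis,*
$$
\mathbb P(\text{reject})=\alpha\,\mathbb P(G\ne\emptyset)+o(1).
$$

The level is controlled for every imputation value. Power requires that most observations be kept:
$$
P(G^c)\xrightarrow{\ p\ }0.\tag{4}
$$
This can fail if the slice $\{x_S=t\}$ lies along a kink. Adding a small random perturbation to the mean prevents this. Indeed, suppose that given $\hat\theta$, the value $t$ has a density bounded by $o(\tau^{-1/2})$. Then $\tilde X$ has such a density as well, and Lemma 3 gives (4).

**Theorem 7 (Power).** *Assume (A1), (A2) and (4). The rejection probability tends to one in each of the following cases.*

1. *$f\in\mathcal F\setminus\mathcal F_{-S}$ is fixed.*
2. *(A2)(I) holds and $f=f_0+c_ng_n\in\mathcal F$, where $f_0\in\mathcal F_{-S}$, $\sup_n\|g_n\|_\infty<\infty$, $\inf_n\mathbb E\operatorname{Var}(g_n(X)\mid X_{-S})>0$ and $c_n/r_n\to\infty$.*

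In case 2, $\psi_S$ is of order $c_n^2$. With the empirical risk minimizer, the test therefore detects these alternatives as soon as $n\psi_S/\log n\to\infty$.

### 3.5 Uniformity over the Null Hypothesis

The constants in Theorem 4 depend on $f_0$, so Theorem 6 is a pointwise result. For example, $f_0$ may have a neuron that is too small to be learned at a given sample size. The next result shows that such effects are limited to a few scales, whatever the true network.

Fix the architecture and $\tau$, use Rule I, and define
$$
\Omega_f(r)=\sup\Big\{\inf_{v\in\mathcal T_\theta}\|(f-v)1_{K(\theta)}\|:\ \|h_\theta-f\|\le r\Big\}.
$$

**Theorem 8.** *Assume (A1).*

1. *$\sup_{f\in\mathcal F}\int_0^\infty\Omega_f(r)\,r^{-2}\,dr<\infty$.*
2. *Suppose that $\sqrt{n/\log n}\,\|h_{\hat\theta}-f\|$ is bounded in probability, uniformly in $f\in\mathcal F$ and $n\ge2$. For each $\eta>0$ there is a constant $C_\eta$ with the following property. For every $f\in\mathcal F_{-S}$ and $J\ge1$, the rejection probability exceeds $\alpha+\eta$ for at most $C_\eta\sqrt J$ of the sample sizes $2,4,\dots,2^J$.*

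## 4 Examples

In both examples the constants $\kappa_l$ and $b_l$ are large enough to admit the networks described.

### 4.1 The Kinks Cannot Be Kept

**Proposition 9.** *Let $X$ be uniform on $[-1,1]\times[0,1]$, and take $f=\varphi(x_1)$, $S=\{2\}$ and $t=\mathbb EX_2=1/2$. With $\delta=(\log n/n)^{1/3}$, let*
$$
h_{\hat\theta}(x)=\tfrac12\varphi(x_1+\delta x_2)+\tfrac12\varphi(x_1-\delta x_2).
$$
*Then $H_0$ holds and $\|h_{\hat\theta}-f\|^2=\log n/(48n)$. If Algorithm 1 is run with $K=\mathcal X$ and $\mathcal T=\mathcal T_{\hat\theta}$, it rejects with probability tending to one.*

Here the features are independent, and the fit has the accuracy that is guaranteed for the empirical risk minimizer. We do not claim that the minimizer itself takes this form. Splitting one true neuron among several fitted ones is, however, a known behavior of gradient descent (Xu and Du, 2023).

### 4.2 Two Hidden Layers Admit No Common Exponent

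**Proposition 10.** *Let $L\ge3$ and $m\ge3$, and let $X$ be uniform on $[-1,1]^{m+2}$. There are an architecture of depth $L$ and width at most $2m+1$, a function $f_0\in\mathcal F$, weights $\theta_\varepsilon$ and constants $c,C>0$ such that, for all small $\varepsilon>0$,*
$$
\|h_{\theta_\varepsilon}-f_0\|_\infty\le C\varepsilon^{m-1},\qquad
\inf_{v\in\mathcal T_{\theta_\varepsilon}}\|(f_0-v)1_K\|\ge c\,\varepsilon^m
$$
*for every measurable set $K$ with $P(K^c)\le c$.*

For this architecture $\gamma\le1/(m-1)$ in Theorem 4, and no other way of discarding a vanishing fraction of the data improves the exponent. Given any $\beta<1/2$, a large $m$ yields a fit with error $O(n^{-\beta})$ whose lazy model has error of larger order than $n^{-1/2}$. So the familiar requirement $o_p(n^{-1/4})$ does not make the lazy model of a deep network correct at the root-$n$ scale.

## 5 Discussions and Conclusions

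The lazy model of an accurate ReLU network can be wrong near the kinks by as much, in order, as the network itself. Elsewhere it is wrong by strictly less, even if the weights are not identifiable. This gain is enough for Wilks' theorem.

The results have several limitations. (1) The true logit must belong to $\mathcal F$, and the features must have a positive density on a known box. (2) With two or more hidden layers the architecture is fixed. Proposition 10 shows that Theorem 4 has no exponent that holds across all architectures. (3) We do not prove that the level is controlled uniformly over the null at every sample size; Theorem 8 is a weaker statement. (4) The procedure tests $\psi_S=0$ and does not estimate $\psi_S$ under the alternative. (5) The results are asymptotic, and we have not studied the choice of $\tau$ numerically.

## Appendix

Appendix A proves the preliminary lemmas. Appendix B treats the specification error, Appendix C the test, and Appendix D the examples.

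## A Proofs of the Preliminary Lemmas

### A.1 Proof of Lemma 1

Write $\omega_a=\omega_{\Psi,a}$, and define $\omega_a^\circ(r)$ in the same way with the constraint $|\Psi(\theta)-a|=r$. Both functions are semialgebraic in $(a,r)$ by (S1), and $\omega_a(r)=\sup_{s\le r}\omega_a^\circ(s)$.

On the set where $\omega_a^\circ(r)>0$, (S2) gives a semialgebraic $\theta_a(r)$ with
$$
|\Psi(\theta_a(r))-a|=r,\qquad\operatorname{res}_a(\theta_a(r))\ge\omega_a^\circ(r)/2.
$$
Write $\Psi(\theta_a(r))-a=r\,u_a(r)$, so that $|u_a|=1$. For all but finitely many $r$, differentiation gives $d\Psi\,\theta_a'=u_a+ru_a'$. The choice $w=-r\theta_a'(r)$ then gives $\Psi+d\Psi\,w-a=-r^2u_a'$. Hence
$$
\omega_a^\circ(r)\le2r^2|u_a'(r)|.\tag{5}
$$

*Part 1.* Near zero, $\omega_a^\circ$ is either identically zero or positive. In the second case, by (S4), each coordinate of $u_a'$ is eventually zero or asymptotic to some $br^\nu$. Since $u_a$ is bounded, $\nu>-1$. In both cases $\omega_a^\circ(r)\le Cr^{1+\gamma}$ for small $r$ and some $\gamma>0$. The same bound follows for $\omega_a$, and it extends to all $r$ because $\omega_a(r)\le r$.

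*Part 2.* By (S3), each coordinate of $u_a$ has a bounded number of monotone pieces, each of variation at most 2. So (5) gives $\int_0^\infty\omega_a^\circ(r)r^{-2}dr\le C$ for all $a$.

Use (S3) again to split $(0,\infty)$ into boundedly many points and intervals $(r_1,r_2)$, on each of which $\omega_a^\circ$ is continuous and $\omega_a$ is constant or strictly increasing. If $\omega_a$ is constant, its value is at most $r_1$, so the interval contributes at most 1 to the integral. If it is strictly increasing, then $\omega_a(r)=\sup_{r'<s\le r}\omega_a^\circ(s)$ whenever $r_1<r'<r<r_2$. Letting $r'\uparrow r$ shows that $\omega_a=\omega_a^\circ$ on the interval. Summing over the intervals proves the claim. ∎

### A.2 Proof of Lemma 2

We may assume $d\ge1$. The norms $\|\cdot\|_*$ and $\|\cdot\|$ are equivalent, uniformly in $n$. Let $\phi=(\phi_1,\dots,\phi_d)$ be a basis of $V_1$, orthonormal for $\langle\cdot,\cdot\rangle_*$, whose first $d-q$ elements span $V_0$. Then $|\phi(x)|\le CB$ and $\mathbb E|\phi|^2\le Cd$. Define
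$$
Z=\frac1{\sqrt n}\sum_i\big(Y_i-\sigma(v_*(X_i))\big)\phi(X_i),\qquad
H=\frac1n\sum_i\sigma'(v_*(X_i))\,\phi(X_i)\phi(X_i)^T,
$$
and $\mathcal L(b)=\ell_n(v_*+n^{-1/2}b\cdot\phi)-\ell_n(v_*)$.

We have $|\mathbb EZ|\le C\sqrt n\|e\|$ and $\operatorname{tr}\operatorname{Cov}Z\le Cd$, so $|Z|=O_p(\Gamma)$. Also $\mathbb E\|H-I\|_F^2\le CB^2d/n$, which tends to zero in both parts of the lemma. This proves the assertion about ranks.

*Part 1.* By Taylor's theorem,
$$
\big|\mathcal L(b)-b\cdot Z+\tfrac12|b|^2\big|\le\|H-I\|_{op}|b|^2+CBn^{-1/2}\|H\|_{op}|b|^3.
$$
On $|b|\le|Z|+1$ the right side is $O_p(B\Gamma^3/\sqrt n)=o_p(1)$. On any subspace, $b\cdot Z-|b|^2/2$ is maximized at the projection of $Z$, and it is smaller by $1/2$ at distance one from that point. Since $\mathcal L$ is concave and $v_*\in V_0$, it follows that
$$
\Lambda=\sum_{k>d-q}Z_k^2+o_p(1).\tag{6}
$$

Let $\mu=\sqrt n\langle e,\phi\rangle_*$ and $\Sigma=\operatorname{Cov}Z$. On $G$ we have
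$$
\sigma(f)-\sigma(v_*)=\sigma'(v_*)e+O(e^2),\qquad
\mathbb E[(Y-\sigma(v_*))^2\mid X]=\sigma'(v_*)+O(|e|).
$$
Therefore
$$
|\mathbb EZ-\mu|\le CB\sqrt n\|e\|^2\to0,\qquad
\|\Sigma-I\|_F\le C\sqrt d\,(B\|e\|+\|e\|^2)\to0.
$$
By Pinsker's inequality, the total variation distance between $N(\mathbb EZ,\Sigma)$ and $N(\mu,I)$ tends to zero.

For i.i.d. centered vectors $\xi_i\in\mathbb R^d$ with identity covariance, Bentkus (2003) bounds the error of the normal approximation to $n^{-1/2}\sum_i\xi_i$, over all convex sets, by $Cd^{1/4}\mathbb E|\xi_1|^3/\sqrt n$. For the standardized summands of $Z$ this is at most $CBd^{5/4}/\sqrt n\to0$. So the distribution function of the sum in (6) is uniformly within $o(1)$ of $F_{q,\lambda}$.

The functions $F_{q,\lambda}$ with $q\ge1$ are uniformly equicontinuous, since each law is a convolution with that of a squared normal variable of variance one. The term $o_p(1)$ can therefore be dropped. If $q=0$, then $\Lambda=0$ and $\lambda=0$.

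*Part 2.* The elements of $V_0$ correspond to vectors $b$ with $|b|\ge c_1R$, for some constant $c_1>0$. On $|b|\le c_1R$ we have $\|n^{-1/2}b\cdot\phi\|_\infty\le C$, and hence $\mathcal L(b)\le b\cdot Z-c\,b^THb$. With probability tending to one, $\mathcal L\le-cR^2$ on the sphere $|b|=c_1R$. Concavity and $\mathcal L(0)=0$ extend this bound to all larger $|b|$. Thus $\Lambda\ge cR^2$, and $R^2/(1+d)\to\infty$. ∎

## B Proofs on the Specification Error

### B.1 Proof of Lemma 3

For Rule I, consider the nonzero rows of the matrices $\mathbf W_lD_{l-1}\cdots D_1\mathbf W_1$, over all layers and patterns. They define hyperplanes, whose number is bounded in terms of the architecture. By induction over the layers, the pattern is constant on any connected set that avoids these hyperplanes. Every discarded cell therefore lies within distance $C\tau$ of one of them.

For Rule II, every discarded cell lies within distance $C\tau$ of one of at most $M/\sqrt\tau$ hyperplanes. In both cases each such slab has probability at most $C\tau$. ∎

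### B.2 Proof of Theorem 4

The hyperplanes of Appendix B.1, taken for $f_0$, divide $\mathcal X$ into finitely many closed convex polytopes $P_j$ with nonempty interiors. On $P_j$ we have $f_0(x)=a_j\cdot x$. Each $P_j$ contains a ball of some fixed radius $\rho_0$.

Let $x$ lie in a retained cell $Q$ and in $P_j$, and put $D=D(\theta,x)$. The set $x+\tau(P_j-x)$ lies in $P_j$ by convexity. It also lies in $Q^*$, because each coordinate moves by at most the side of a cell. It contains a ball of radius $\tau\rho_0$, on which $h_\theta-f_0$ is the linear function with slope $A_D(\theta)-a_j$.

The integral of $(u\cdot x)^2$ over any ball of radius $s$ is at least $c|u|^2s^{p+2}$. By (A1),
$$
|A_D(\theta)-a_j|\le C\tau^{-1-p/2}\|h_\theta-f_0\|.\tag{7}
$$

Let $\mathcal I$ be the set of all pairs $(D,j)$ that arise in this way from points of $K$. Define
$$
\Psi_{\mathcal I}=(A_D)_{(D,j)\in\mathcal I},\qquad a_{\mathcal I}=(a_j)_{(D,j)\in\mathcal I}.
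$$
As $\theta$ and $\tau$ vary, only finitely many sets $\mathcal I$ occur. Part 1 of Lemma 1 therefore holds for all pairs $(\Psi_{\mathcal I},a_{\mathcal I})$ with common constants. Together with (7), it gives a single $w$ such that
$$
|A_D(\theta)+dA_D(\theta)w-a_j|\le C\big(\tau^{-1-p/2}\|h_\theta-f_0\|\big)^{1+\gamma}\quad\text{for all }(D,j)\in\mathcal I.
$$
The theorem follows from (3) and $|x|\le\kappa$. ∎

### B.3 Proof of Theorem 5

We use a test function to find fitted neurons near each true neuron. Zhou et al. (2021) use this idea for Gaussian inputs.

Using $\varphi(-z)=\varphi(z)-z$, write
$$
f_0(x)=\beta\cdot x+\sum_jc_j\varphi(u_j\cdot x)\quad\text{on }\mathcal X,
$$
where $c_j\ne0$, $|u_j|=1$, and the hyperplanes $u_j^\perp$ are distinct and meet the interior of $\mathcal X$.

Fix $j$. Choose a closed ball in the interior of $\mathcal X$ that is centered on $u_j^\perp$ and misses the other hyperplanes. Let $\zeta_0$ be a smooth function supported in this ball, with values in $[0,1]$, that equals one at the center. Let $\zeta_1$ be a smooth function supported in $[-1,1]$, with values in $[0,1]$ and $\zeta_1(0)=1$. For $0<\rho\le1$ put
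$$
\zeta(x)=\zeta_0(x)\,\zeta_1(u_j\cdot x/\rho).
$$
Its Laplacian is bounded by $C\rho^{-2}$ and is supported on a set of volume at most $C\rho$. Hence $\int(\Delta\zeta)^2dx\le C\rho^{-3}$.

Integration by parts gives $\int\varphi(w\cdot x)\Delta\zeta\,dx=|w|\int_{w^\perp}\zeta$. In particular
$$
\int f_0\,\Delta\zeta\,dx=c_j\int_{u_j^\perp}\zeta_0=:c_*\ne0.
$$
Let $s_k$ be the sine of the angle between $w_k$ and $u_j$. The restriction of $u_j\cdot x$ to $w_k^\perp$ has gradient of norm $s_k$, so $0\le\int_{w_k^\perp}\zeta\le C\min(1,\rho/s_k)$. Comparing $\int f_0\Delta\zeta$ with $\int h_\theta\Delta\zeta$ yields
$$
|c_*|\le C\sum_{k:\,s_k\le\tau/2}m_k+\frac{CM\rho}{\tau}+C\rho^{-3/2}\|h_\theta-f_0\|.
$$
Take $\rho=c'\tau$, with $c'$ so small that the second term is at most $|c_*|/3$. Take the constant $c$ of the theorem so small that the third term is at most $|c_*|/3$ as well. The neurons within distance $\tau/2$ of $u_j$ then have total mass at least some $c''>0$. Since there are finitely many $j$, the constants can be chosen for all of them at once.

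If $\sqrt\tau\le c''$, each of these neurons is heavy. By maximality, some $r\in\mathcal R$ is within distance $5\tau/2$ of $u_j$. For one choice of sign,
$$
\big|u_j\mp w_r/|w_r|\big|\le\sqrt2\cdot\tfrac52\tau<4\tau.
$$
So $u_j\cdot x$ has the sign of $\pm w_r\cdot x$ throughout $K$. On $K$, the function $\varphi(u_j\cdot x)$ therefore equals either $(u_j\cdot x)1\{w_r\cdot x>0\}$ or $(u_j\cdot x)(1-1\{w_r\cdot x>0\})$. Both belong to $\mathcal T$, as does $\beta\cdot x$. ∎

## C Proofs on the Test

The set $G$ is a union of cells, and every element of $V_1$ is affine on each of them. By (2) and (A1), we may take $B=C\tau^{-p/2}$. The dimension $d$ is bounded under Rule I and is $O(\tau^{-1/2})$ under Rule II. Hence $B$ and $d$ are at most $n^{o(1)}$.

We condition on $(\hat\theta,t)$ and work on events of probability tending to one on which the stated bounds hold deterministically. Lemma 2 applies to every sequence of values chosen from these events, so its conclusions hold uniformly on them.

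### C.1 Proof of Theorem 6

The accuracy required in (A2) holds with $f_0$ in place of $f$, since $\|f-f_0\|=O(n^{-1/2})$. By Theorem 4 or Theorem 5, there is $v\in\mathcal T$ with $\sup_K|f_0-v|=o(n^{-1/2})$.

Put $v_*(x)=v(\tilde x)1_G(x)\in V_0$. For $x\in G$ we have $\tilde x\in K$ and $f_0(x)=f_0(\tilde x)$. Thus $\sup_G|f_0-v_*|=o(n^{-1/2})$. It follows that $v_*$ is bounded and that $\|\sqrt n\,e-g_n1_G\|_\infty\to0$. So $\Gamma=n^{o(1)}$, and part 1 of Lemma 2 applies.

The noncentrality $\lambda$ in that lemma is the difference between the squared $\|\cdot\|_*$-distances from $\sqrt n\,e$ to $V_0$ and to $V_1$. Since $\sigma'(v_*)/\sigma'(f_0)\to1$ uniformly on $G$ and $g_n$ is bounded, $\lambda-\lambda_n\to0$. Finally, comparing two shifted normal laws gives $\sup_z|F_{q,\lambda}(z)-F_{q,\lambda_n}(z)|\le|\sqrt\lambda-\sqrt{\lambda_n}|\to0$. ∎

### C.2 Proof of Theorem 7

A fixed alternative has the form in case 2, with $f_0=0$, $c_n=1$ and $g_n=f$.

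Every element of $V_0$ is a function of $x_{-S}$ multiplied by $1_G$. Let $u$ be any function of $x_{-S}$. Truncating $u$ at $\pm\|g_n\|_\infty$ can only reduce $|g_n-u|$, so
$$
\|(g_n-u)1_G\|^2\ge\mathbb E\operatorname{Var}(g_n\mid X_{-S})-4\|g_n\|_\infty^2P(G^c).
$$
By (4), $\inf_{v\in V_0}\|f1_G-v\|\ge c\,c_n$ with probability tending to one.

Under Rule I take $v_*=h_{\hat\theta}1_G\in V_1$. Then $\Gamma=O_p(\sqrt n\,r_n)$, while $R\ge c\sqrt n\min(1/B,c_n)$ with probability tending to one. Under Rule II, with $f$ fixed, Theorem 5 allows $v_*=f1_G\in V_1$. Then $\Gamma=n^{o(1)}$ and $R=n^{1/2-o(1)}$.

In both cases $R/\Gamma\to\infty$, so $\Lambda/(1+d)\to\infty$ by part 2 of Lemma 2. The critical value is at most $C_\alpha(1+d)$, and $\hat q=q\ge1$ with probability tending to one. ∎

### C.3 Proof of Theorem 8

Constants here may depend on $\tau$, but not on $f$.

*Part 1.* For each cell $Q$, let $a_Q\cdot x$ be the best linear approximation to $f$ on $Q$ in $L_2(P)$, and put $e_Q=\|(f-a_Q\cdot x)1_Q\|$. Suppose that $\|h_\theta-f\|\le r$ and that $Q$ is retained, with pattern $D_Q$. Since $h_\theta$ is linear on $Q$, the Pythagorean theorem gives
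$$
e_Q\le r,\qquad|A_{D_Q}(\theta)-a_Q|\le Cr.
$$
Let $\mathcal I$ be the set of the pairs $(D_Q,Q)$, and form $\Psi_{\mathcal I}$ and $a_{\mathcal I}$ as in Appendix B.2. Summing over the finitely many possible sets $\mathcal I$,
$$
\Omega_f(r)\le\sum_Qe_Q1\{e_Q\le r\}+C\sum_{\mathcal I}\omega_{\Psi_{\mathcal I},a_{\mathcal I}}(Cr).
$$
Against $r^{-2}dr$, each term of the first sum has integral at most one. The terms of the second sum have integrals bounded uniformly in $a_{\mathcal I}$, by part 2 of Lemma 1.

*Part 2.* Let $f\in\mathcal F_{-S}$ and $v\in\mathcal T_\theta$, and put $v_*(x)=v(\tilde x)1_G(x)$. On a retained cell that meets $\{x_S=t\}$, the function $f-v$ is affine in $x_S$ for fixed $x_{-S}$. Apply (2) in the variables $x_S$, integrate over $x_{-S}$, and sum over these cells. This gives
$$
\|(f-v_*)1_G\|\le C\|(f-v)1_K\|.
$$
If the right side is bounded, then so is $\|v_*\|_\infty\le B\|v_*\|$.

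It follows that there are $c_0,n_0>0$ with the following property. If $n\ge n_0$, $f\in\mathcal F_{-S}$ and $\inf_{v\in\mathcal T_\theta}\|(f-v)1_K\|\le c_0/\sqrt n$, then the rejection probability given $(\hat\theta,t)=(\theta,t)$ is at most $\alpha+\eta/2$. Otherwise a sequence of violations with $c_0\to0$ and $n\to\infty$ would contradict part 1 of Lemma 2.

Choose $A$ so that, at $n=2^j$, the error of the fit exceeds $s_j=A\sqrt{j2^{-j}}$ with probability at most $\eta/2$, for all $f$ and $j$. Suppose that $n_0\le2^j\le2^J$ and that the rejection probability exceeds $\alpha+\eta$. Then $\Omega_f(s_j)>c_02^{-j/2}$, so
$$
\Omega_f(s_j)/s_j>c_0/(A\sqrt J).
$$
The function $\Omega_f$ is nondecreasing, and the intervals $[s_j,2s_j]$ have bounded overlap. By part 1,
$$
\sum_j\frac{\Omega_f(s_j)}{s_j}\le2\sum_j\int_{s_j}^{2s_j}\Omega_f(r)\,r^{-2}\,dr\le C.
$$
The number of exceptional $j\le J$ is therefore at most $\log_2n_0+CA\sqrt J/c_0$. ∎

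## D Proofs for the Examples

### D.1 Proof of Proposition 9

We have $h_{\hat\theta}=\frac12x_1+\frac12\max(|x_1|,\delta x_2)$. So $h_{\hat\theta}-f=\frac12\varphi(\delta x_2-|x_1|)$, whose squared norm is $\delta^3/48$.

The space $V_0$ consists of all piecewise affine functions of $x_1$, not necessarily continuous, with breakpoints $\pm\delta/2$. The space $V_1$ has bounded dimension. Its elements are affine on the polygons cut out by the lines $x_1=\pm\delta/2$ and $x_1=\pm\delta x_2$. Each polygon has area at least $c\delta$, so (2) allows $B=C\delta^{-1/2}$.

Let $I=\{-\delta/2<x_1\le\delta/2\}$. Define $v_*\in V_0$ to be $x_1/2+\delta/8$ on $I$ and $f$ elsewhere. Then
$$
e=\tfrac12(|x_1|-\delta/4)1_I,\qquad\|e\|^2\asymp\delta^3,
$$
and $\mathbb E[ev]=0$ for every $v\in V_0$. Thus $\Gamma=O(\sqrt{\log n})$, and part 1 of Lemma 2 applies.

On $I$ we have $\sigma'(v_*)=\frac14+O(\delta^2)$. So for every $v$,
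$$
\langle e,v\rangle_*=\tfrac14\mathbb E[ev]+O(\delta^2)\|e\|\|v\|.
$$
In particular $\|\Pi_0e\|_*=O(\delta^{7/2})$.

The function $u=h_{\hat\theta}-v_*$ lies in $V_1$ and has norm $O(\delta^{3/2})$. Rescaling $x_1$ by $\delta$ shows that
$$
\mathbb E[eu]=\tfrac14\mathbb E\big[(|X_1|-\delta/4)1_I\max(|X_1|,\delta X_2)\big]=c_1\delta^3,
$$
where $c_1$ does not depend on $\delta$. Given $X_2$ and the event $I$, the covariance of $|X_1|$ and $\max(|X_1|,\delta X_2)$ is positive if $X_2<1/2$ and zero otherwise. So $c_1>0$.

It follows that $\|\Pi_1e\|_*\ge\langle e,u\rangle_*/\|u\|_*\ge c\delta^{3/2}$. Hence $\lambda\ge cn\delta^3=c\log n$, while $q$ is bounded. ∎

### D.2 Proof of Proposition 10

The construction embeds in a network the cycle relation among the entries of a rank-one matrix, which is familiar from matrix completion (Király et al., 2015).

*The network.* Denote the inputs by $x_0,\dots,x_{m-1},y,s$. For $0\le\varepsilon<1$, with $0^0=1$, put $z=y+\sum_{i=0}^{m-1}\varepsilon^ix_i$. The first layer has the $2m+1$ preactivations
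$$
z,\qquad y,\qquad x_i\ \ (0\le i\le m-1),\qquad y-s,\qquad s-x_i\ \ (1\le i\le m-2).
$$
Let $g=\varphi(z)-\varphi(y)-\sum_i\varepsilon^i\varphi(x_i)$. Since $\varphi$ is subadditive, $g\le0$. The second layer has the preactivations
$$
\begin{aligned}
u_k&=\tfrac12\varepsilon^{m-1}\varphi(y)+\varepsilon^{m-1-k}g\qquad(0\le k\le m-2),\\
u_{m-1}&=\varphi(y)+g-\varphi(y-s)-\textstyle\sum_{i=1}^{m-2}\varphi(s-x_i),\\
u_m&=\varphi(y)+\textstyle\sum_i\varphi(x_i).
\end{aligned}
$$
Set $h_{\theta_\varepsilon}=\sum_{k=0}^m\varphi(u_k)$ and $f_0=h_{\theta_0}$. For $L>3$, append layers that have a single neuron of weight one.

*The error of the fit.* For $k\le m-2$ we have $0\le\varphi(u_k)\le\varepsilon^{m-1}$, and $u_m$ does not depend on $\varepsilon$. It remains to treat $u_{m-1}$.

If $x_i\le0$ for some $1\le i\le m-2$, then $\varphi(y-s)+\varphi(s-x_i)\ge\varphi(y)$. If $y+x_0\le0$, then $\varphi(y)+g\le0$. In either case $u_{m-1}\le0$ for every $\varepsilon$. In the remaining case, $\varphi(z)$ is within $\varepsilon^{m-1}$ of $y+\sum_{i\le m-2}\varepsilon^ix_i$. So $g$ is within $2\varepsilon^{m-1}$ of its value at $\varepsilon=0$. Therefore $\|h_{\theta_\varepsilon}-f_0\|_\infty\le C\varepsilon^{m-1}$.

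*Test points.* Write $k^+=k+1\bmod m$. We use three kinds of points.

- The *base point* has $s=-0.9$ and all other coordinates equal to $-0.5$.
- For $a\in\{x_0,\dots,x_{m-1},y\}$, the *point $a$* is the base point with coordinate $a$ changed to $0.1$.
- For $0\le k\le m-1$, the *cycle point $k$* has $x_k=x_{k^+}=-0.1$, all other $x_i=0.7$, and $y=0.5$. It has $s=-0.9$ if $k\le m-2$, and $s=0.6$ if $k=m-1$.

For all small $\varepsilon>0$, the pattern is constant on a ball of fixed radius around each point, and $f_0$ is linear there. Direct substitution gives the active neurons:

| Point | First layer | Second layer |
|---|---|---|
| base | $y-s$ | none |
| $a$ | $a$, $y-s$ | $u_m$ |
| cycle $k\le m-2$ | $z$, $y$, $y-s$, and $x_i$ for $i\ne k,k^+$ | $u_0,\dots,u_k,\ u_m$ |
| cycle $m-1$ | $z$, $y$, and $x_i$ for $i\ne m-1,0$ | $u_0,\ u_{m-1},\ u_m$ |

On each ball the slope of the network is $\sum_j\delta_jw_j$. The sum is over the active first-layer neurons, with weight vectors $w_j$, and the coefficients $\delta_j$ are polynomials in the later weights. The table shows the following.

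- All $\delta_j$ are bounded uniformly in $\varepsilon$.
- The neuron $y-s$ has coefficient zero whenever it is active.
- At the point $a$, the neuron $a$ has coefficient one.
- At the cycle point $k$, the neuron $z$ has a coefficient $\pi_k\ge\varepsilon^{m-1-k}$, and $\pi_{m-1}\le2$.

If $x_i$ is negative on one of the balls, then the slope of $f_0$ in $x_i$ is zero there, with one exception. At the cycle point $m-1$, the slope in $x_0$ is one.

*The lower bound.* Let $v\in\mathcal T_{\theta_\varepsilon}$. By (3), its slope on each ball has the form
$$
\beta+\sum_j(\dot\delta_jw_j+\delta_j\dot w_j).
$$
The vectors $\beta$ and $\dot w_j$ are common to all the balls, while the scalars $\dot\delta_j$ may depend on the ball. Let $E$ be the largest absolute difference between a coordinate of this slope and the same coordinate of the slope of $f_0$, over all the balls.

The base point shows that the $x_i$-coordinate of $\beta$ is $O(E)$ for every $i$. The point $a$ then shows that the $x_i$-coordinate of $\dot w_a$ is $O(E)$ whenever $x_i$ is not $a$.

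Now take the cycle point $k$ and $i\in\{k,k^+\}$. The only active neuron whose weight vector involves $x_i$ is $z$. So the slope of $v$ in $x_i$ is
$$
T_{k,i}=\dot\pi_k\varepsilon^i+\pi_k\xi_i+O(E),
$$
where $\xi_i$ is the $x_i$-coordinate of $\dot w_z$. Consider
$$
\Sigma=\sum_{k=0}^{m-1}\frac1{\pi_k}\Big(\frac{T_{k,k}}{\varepsilon^k}-\frac{T_{k,k^+}}{\varepsilon^{k^+}}\Big).
$$
Each denominator $\pi_k\varepsilon^i$ is at least $\varepsilon^m$. The terms in $\dot\pi_k$ cancel, and the terms in $\xi_i$ telescope around the cycle. Hence $\Sigma=O(E\varepsilon^{-m})$. On the other hand, replacing each $T_{k,i}$ by the corresponding slope of $f_0$ gives $\Sigma=-1/\pi_{m-1}+O(E\varepsilon^{-m})$. Since $\pi_{m-1}\le2$, we conclude that $E\ge c\varepsilon^m$.

On one of the balls, $f_0-v$ is therefore linear with gradient of norm at least $c\varepsilon^m$. Its absolute value exceeds $c'\varepsilon^m$ on three quarters of that ball. If $P(K^c)$ is less than half the probability of the ball, then $\|(f_0-v)1_K\|\ge c''\varepsilon^m$. ∎
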